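# *THE NUMBER OF ITERATIONS IN SZWARC'S METHOD FOR THE TIME TRANSPORTATION PROBLEM*

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The data are an $m\times n$ matrix $T=\{t_{ij}\}$ of non-negative times and positive numbers $a_1,\dots,a_m$, $b_1,\dots,b_n$ with $\sum a_i=\sum b_j$. A *solution* is a non-negative matrix $X=\{x_{ij}\}$ with row sums $a_i$ and column sums $b_j$. The *time* (or *bottleneck*) *transportation problem*, TTP, asks for a solution with the least value of

$$t_X=\max\{t_{ij}: x_{ij}>0\}.$$

If $x_{ij}$ is the amount shipped from supplier $i$ to consumer $j$, then $t_X$ is the moment at which the last shipment arrives. Throughout we assume $2\le m\le n$ and write $N=m+n$, $d=\lfloor m/2\rfloor$.

W. Szwarc ([11]) gave a primal method for the TTP. His main result (Theorem 3 there) says that the method, supplemented by a perturbation in case of cycling, takes finitely many iterations. The proof bounds their number by $\binom{mn}{m+n-1}$. Related methods are due to P. L. Hammer ([5]) and to V. Srinivasan and G. L. Thompson ([10]). The TTP itself can be solved in polynomial time by combining the threshold approach ([3]) with a maximum flow algorithm, and in linear time for fixed $m$ ([7]). These results do not say how long the primal method runs.

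Nor is this decided by what is known about the simplex method on networks. Any two vertices of a transportation polytope are at most $m+n-1$ edges apart ([1]), but monotone paths can have length of order $n!$ when $m=n$ ([9]). N. Zadeh ([13]) and Y. Disser and M. Skutella ([2]) gave exponential examples for minimum cost flows. For maximum flows, D. Goldfarb and J. Hao ([4]) found a polynomial pivot rule, which is not Szwarc's, and S. Watanabe, H. Tanaka and Y. Watanabe ([12]) showed that cycling does not occur. I know of no earlier determination of the worst case of Szwarc's method.

This paper replaces finiteness by sharp estimates. We fix three conventions, stated in Section 3, which matter only in the presence of equal times or degeneracy. Under them the method needs no perturbation, and the largest number $W(m,n)$ of iterations, over all data and all initial feasible bases, satisfies

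$$W(n,n)=\Theta(2^n),\qquad W(m,n)=\Theta\big(n^{\lfloor m/2\rfloor+1}\big)\quad\text{for each fixed } m .$$

The upper bounds (Theorem 4) hold for every choice of the entering cell among the admissible ones. The lower bounds (Theorems 5 and 6) hold for Szwarc's own choice, on runs without any ties.

Three ideas are borrowed. Lexicographic comparison of the layer sizes of an alternating tree is familiar from arguments going back to P. E. Haxell ([6]). Setting aside arcs with large flow is a device of J. B. Orlin ([8]), among others. Running a small network forwards and backwards inside a larger one is the principle of the examples in [13] and [2].

**2. Definitions and theorems.** Rows and columns are called *lines*, the numbers $a_i,b_j$ are their *margins*, and $x_{ij}$ is the *shipment* of the cell $(i,j)$. We regard lines as vertices and cells as edges of a complete bipartite graph. A *basis* $B$ is a spanning tree of this graph. It is *feasible* if some solution vanishes outside $B$. This *basic solution* is unique and is denoted by $X(B)$.

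Let $B$ be feasible and $e=(k,l)\in B$. Deleting $e$ leaves a tree $P$, which we root at row $k$, and a tree $Q$, which we root at column $l$. As in [11], put

$$\Psi=\{(p,q)\ne e:\ p\text{ is a row of }P,\ q\text{ is a column of }Q\}.$$

The end of a cell of $P$ or $Q$ farther from the root is its *lower end*. The cell is *rising*, with sign $+$, if its lower end is at odd distance from the root. Otherwise it is *falling*, with sign $-$. Thus the lower end of a falling cell is a row in $P$ and a column in $Q$.

A cell $(p,q)\in\Psi$ forms a cycle with $e$ and the paths from $k$ to $p$ and from $l$ to $q$. Let $\bar x$ be the least shipment among $e$ and the falling cells of these paths. Subtract $\bar x$ from the shipments of these cells, and add it to those of $(p,q)$ and of the rising cells of the paths. Let $(p,q)$ enter the basis, and let one cell attaining the minimum leave. This operation is an *$e$-exchange*. We allow $\bar x=0$.

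An *$e$-sequence* is a finite sequence of feasible bases containing $e$, each obtained from the preceding one by an $e$-exchange. Its *length* is the number of its terms. Since $e$ does not leave, every step has the following form:

(∗) *One of the trees $P,Q$ loses a falling cell together with the subtree below it. That subtree is attached to the other tree by the entering cell, which is rising there.*

Indeed, if the leaving cell is in $P$, the subtree contains $p$, and the row $p$ becomes the lower end of $(p,q)$ in $Q$. The other case is symmetric.

THEOREM 1. *Let $\lambda$ be the length of an $e$-sequence.*

(a) *If $f$ cells other than $e$ belong to all its bases, then $\lambda\le 2\cdot 2^{(N-f)/2}$.*

(b) *In every case $\lambda\le 2\binom{n+d}{d}$.*

Proof. Let $F$ be the set of the $f$ cells, and let $R$ be either of the trees $P,Q$. For a cell $g\notin F$ of $R$, write down a $+$ followed by the signs of the cells outside $F$ on the path from the root to $g$, including $g$. The number of sign changes in this list is the *level* of $g$. Rising cells have even levels and falling cells have odd levels. Levels do not decrease as one moves away from the root.

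Let $\nu_j$ be the number of cells of level $j$, and put

$$\sigma(R)=(\nu_0,-\nu_1,\nu_2,-\nu_3,\dots).$$

We claim that every step increases *both* $\sigma(P)$ and $\sigma(Q)$ lexicographically. Neither the entering nor the leaving cell is in $F$. By (∗), one tree loses a cell of some odd level $j$ and no cell of smaller level. The other gains a cell of some even level $j'$ and no cell of smaller level. Cells that stay in their tree keep their levels. So the first entry to change is $-\nu_j$ in one tree and $\nu_{j'}$ in the other, and both increase.

The *word* of $R$ consists of $\nu_0$ signs $+$, then $\nu_1$ signs $-$, then $\nu_2$ signs $+$, and so on. A cell of level $j\ge2$ has a cell of level $j-1$ above it, so the word determines $\sigma(R)$. Hence no word occurs twice for $P$, and no word occurs twice for $Q$.

(a) The two words of a basis have total length $L=N-2-f$, so one of them has length at most $L/2$. There are fewer than $2^{L/2+1}$ such words. Therefore $\lambda\le 2\cdot2^{L/2+1}=2\cdot 2^{(N-f)/2}$.

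(b) Take $F=\emptyset$. The letters of a word now correspond to the lines of the tree other than its root, one sign standing for rows and the other for columns. A non-empty word begins with $+$. One of the two trees has at most $d$ rows. The root of $P$ is a row, and the first letter of the word of $Q$ stands for a row. So the word of that tree is either empty or, after deletion of its first letter, has at most $d-1$ row letters and at most $n-1$ column letters. For each of the two trees the number of such words is at most

$$1+\sum_{i=0}^{d-1}\sum_{j=0}^{n-1}\binom{i+j}{i}=\binom{n+d}{d}.\qquad\blacksquare$$

The method will use $e$-sequences for up to $mn$ different cells $e$. To avoid losing this factor in the exponential bound, we show that only a few cells can have very long sequences. Number the lines $1,\dots,N$ so that their margins satisfy $w_1\ge\dots\ge w_N$. The *rank* of a cell is the larger of the numbers of its two lines. Fewer than $h$ cells have rank $h$.

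THEOREM 2. *For each $h\in\{1,\dots,N\}$ there is an integer $f\ge h/2$ such that every basic solution has at least $f$ shipments greater than $\delta=w_h/(16f^3)$.*

Proof. Put $\tau_j=\sum_{i\ge j}w_i$, with $\tau_j=0$ for $j>N$. Choose an integer $f\ge h/2$ maximizing $f^2\tau_{2f-1}$, and write $\tau=\tau_{2f-1}$. Comparing $f$ with $\lceil h/2\rceil$ and with $2f$ gives

$$f^2\tau\ge w_h,\qquad \tau_{4f-1}\le\tau/4 .$$

In particular $4f\delta\le\tau/4$.

Suppose that a basic solution has at most $f-1$ shipments greater than $\delta$. Call the others small, and let $S$ be their sum. The large shipments meet at most $2f-2$ lines. The margins of the remaining lines total at least $\tau$ and are made up of small shipments, each counted at most twice. Thus $S\ge\tau/2$.

On the other hand, the shipments meeting a line numbered $4f-1$ or higher total at most $\tau/4$. The other basic cells form a forest on at most $4f-2$ lines, so there are fewer than $4f$ of them. Thus $S<\tau/4+4f\delta\le\tau/2$, a contradiction. $\blacksquare$

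THEOREM 3. *There is an absolute constant $A$ such that, if $e$ has rank $h$, every $e$-sequence has length at most $A\,2^{-h/8}\,2^{N/2}$.*

Proof. Take $f$ and $\delta$ from Theorem 2. The shipment $x_e$ lies in $[0,w_h]$ and never increases. So the sequence can be cut into at most $16f^3$ consecutive parts, within each of which $x_e$ decreases by at most $\delta$.

In an $e$-exchange no shipment decreases by more than $x_e$ does. Hence the shipments exceeding $\delta$ at the beginning of a part stay positive throughout it, and at least $f-1$ cells other than $e$ belong to all its bases. By Theorem 1(a) the part has length at most $3\cdot2^{(N-f)/2}$.

The whole length is therefore at most $48f^3\,2^{-f/2}\,2^{N/2}$. Since $f\ge h/2$, we may take $A=48\max_{f\ge1}f^32^{-f/4}$. $\blacksquare$

**3. The method and the number of its iterations.** In our notation, steps 1–6 of [11] read as follows.

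1. Take a feasible basis $B_1$. Put $s=1$ and $\Pi_0=\emptyset$.

2. Choose a *critical cell* $e_s$, that is, a cell with positive shipment and with time $t_{X(B_s)}$. Put
$$\Pi_s=\Pi_{s-1}\cup\{g\notin B_s:\ t_g\ge t_{e_s}\}.$$

3. Form $\Psi$ for $B_s$ and $e_s$. If $\Psi\subset\Pi_s$, stop.

4. Choose a cell of least time in $\Psi\setminus\Pi_s$.

5. Let it enter by an $e_s$-exchange, and call the new basis $B_{s+1}$.

6. Increase $s$ by one and return to step 2.

An *iteration* is an execution of step 5. The perturbation, step 7 of [11], is omitted. The three conventions are these.

(A) An excluded cell stays excluded. This is built into step 2, and it is relation (6) of [11].

(B) If $e_{s-1}$ qualifies in step 2, then $e_s=e_{s-1}$.

(C) If $e_s$ attains the minimum $\bar x$ in step 5, then $e_s$ is the cell that leaves.

All other ties are broken arbitrarily. If the times are distinct and all basic shipments are positive, (A)–(C) hold automatically for the method as printed in [11].

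Remark. Convention (B) is used tacitly in [11], and some such rule is necessary. Take $t_{11}=t_{12}=1$, $t_{21}=t_{22}=0$, $a=(3,1)$, $b=(2,2)$. Choosing $(1,1)$ and $(1,2)$ alternately as the critical cell, one can move forever between the two basic solutions, neither of which is degenerate.

THEOREM 4. *There is an absolute constant $C$ with the following property. For every TTP, degenerate or not, and every initial feasible basis, steps* 1–6 *with conventions* (A)–(C) *stop at an optimal solution after fewer than*

$$\min\left\{C\,2^{(m+n)/2},\ \ 2m^2n\binom{n+d}{d}\right\}$$

*iterations. This remains true if step* 4 *chooses an arbitrary cell of $\Psi\setminus\Pi_s$.*

Proof. A cell of $\Pi_s$ belongs neither to $B_s$ nor to any later basis. Call a maximal set of consecutive indices with the same critical cell $e$ a *stage*. By Theorem 1 every stage is finite, and its bases form an $e$-sequence.

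*The number of stages.* Put

$$Z_s=\{g\in B_s:\ t_g>t_{e_s}\}.$$

These cells have zero shipments. Every column contains a positive shipment, so $|Z_s|\le m-1$. Such a cell may later become positive, and for this reason one cell may be critical in several stages.

Let $r<s$ and $e_r=e_s=e$. Every cell outside $B_r$ with time greater than $t_e$ lies in $\Pi_r$. Hence $Z_s\subset Z_r$. We show that the inclusion is strict when $r$ and $s$ are in different stages. For this we may assume that $r$ is the last index of its stage.

First, $t_{e_{r+1}}>t_e$. Suppose not. If $e$ has a positive shipment in $X(B_{r+1})$, then (B) gives $e_{r+1}=e$, contrary to the choice of $r$. If its shipment is zero, then $e$ has left by (C) and lies in $\Pi_{r+1}$, contrary to $e\in B_s$.

Now let $u$ be the last index in the range $r<u<s$ at which $t_{e_u}$ takes its maximum over this range, and put $g=e_u$. Then $t_g>t_e$ and $g\notin\Pi_r$, so $g\in Z_r$. Also $t_{e_{u+1}}<t_g$. Hence the shipment of $g$ falls to zero in iteration $u$, the cell leaves by (C), and $g\in\Pi_{u+1}$. Thus $g\notin Z_s$, and the inclusion is strict.

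Label each stage by the pair $(e,z)$, where $e$ is its critical cell and $z=|Z_s|$ at its last index $s$. We have shown that different stages have different labels, and that $z$ cells other than $e$ belong to all bases of the stage. In particular there are at most $m^2n$ stages, so the method stops.

*The two bounds.* The second bound now follows from Theorem 1(b). For the first, consider a stage labelled $(e,z)$, where $e$ has rank $h$. By Theorems 1(a) and 3 its length is at most

$$2^{N/2}\min\{2\cdot2^{-z/2},\,A\,2^{-h/8}\}\le\sqrt{2A}\;2^{-z/4}\,2^{-h/16}\,2^{N/2}.$$

Summing over the labels, we find that the run has at most $C\,2^{N/2}$ bases, where

$$C=\sqrt{2A}\,\sum_{z\ge0}2^{-z/4}\sum_{h\ge1}h\,2^{-h/16}<\infty .$$

*Optimality.* Let the method stop at $B_s$, and put $e=e_s$. We first recall the argument of Theorem 2 of [11]. The row margins of $P$ exceed its column margins, in total, by the shipment of $e$ in $X(B_s)$, which is positive. So every solution ships something from a row of $P$ to a column of $Q$. Since $\Psi\subset\Pi_s$, no solution vanishes on $\Pi_s\cup\{e\}$.

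Suppose that $t_{e_r}<t_e$ for some $r<s$, and take the last such $r$. The positive cells of $X(B_r)$ are outside $\Pi_r$ and have times less than $t_e$. All cells of $\Pi_s\setminus\Pi_r$ have times at least $t_e$. So $X(B_r)$ vanishes on $\Pi_s\cup\{e\}$, which is impossible.

Consequently every cell of $\Pi_s$ has time at least $t_e$. A solution with $t_X<t_e$ would vanish on $\Pi_s\cup\{e\}$, so none exists. $\blacksquare$

**4. Examples.** We now show that neither order of growth in Theorem 4 can be lowered. From here on step 4 chooses the cell of least time. In all the examples the times are distinct and every basis visited has only positive shipments, so the conventions play no part.

The *minimum row method*, suggested in [11] for step 1, takes the rows in turn and distributes the supply of each among the unfilled columns in order of increasing time.

THEOREM 5. *For every $n\ge3$ there is an $n\times n$ TTP on which the method, started by the minimum row method, makes exactly $2^{n-1}-2$ iterations. Only the last solution is optimal.*

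Proof. Denote the rows by $r_0,\dots,r_{n-1}$ and the columns by $c_0,\dots,c_{n-1}$, and write $(i,j)$ for $(r_i,c_j)$. For the minimum row method, $r_0$ is listed last. Put

$$a_0=b_0=2^n-3,\qquad a_i=b_i=2^{n-i}\quad(i\ge1),$$

$$t_{ij}=2n(n-i)+2j,\quad t_{ji}=t_{ij}+1\quad(i<j),\qquad t_{ii}=2n^2+2n+i .$$

Thus the off-diagonal cells are ordered first by decreasing smaller index and then by increasing larger index. They are followed by $(0,0)$ and then by the other diagonal cells.

Let $y=y_0y_1\dots y_{n-1}$ be a binary word beginning with $01$. For $u\ge1$ let the *parent* $\pi(u)$ be the largest $v<u$ with $y_v\ne y_u$. Define the basis

$$B(y)=\{(0,0)\}\cup\{(u,\pi(u)),\,(\pi(u),u):\ u\ge1\}.$$

For $e=(0,0)$, the tree $P$ consists of the rows $r_u$ with $y_u=0$ and the columns $c_u$ with $y_u=1$. The falling cells are $(u,\pi(u))$ and $(\pi(u),u)$ with $y_u=0$.

The cells $(u,\pi(u))$ and $(\pi(u),u)$ have the same shipment $\xi_u$. If $y_{u+1}=y_u$, then $u$ has no descendants and $\xi_u=a_u\ge4$. Otherwise (including the case $u=n-1$) every $v>u$ descends from $u$. Since $a_u-\sum_{v>u}a_v=2$, we then have

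$$\xi_u=2+2\sum_{v>u,\ y_v=y_u}a_v .\tag{1}$$

In the minimum row method, $r_1$ fills $c_2,\dots,c_{n-1}$ and sends $2$ to $c_0$. The rows $r_2,\dots,r_{n-1}$ send everything to $c_1$. Finally $r_0$ sends $2$ to $c_1$ and $2^n-5$ to $c_0$. So $B_1=B(010\dots0)$. The cell $(0,0)$ is critical for as long as its shipment is positive, and the other diagonal cells are excluded.

Suppose that the method is at $B(y)$, where $y\ne011\dots1$. Let $j<i$ be the positions of the last two zeros of $y$. By (1), $\xi_i=2$. For $1\le u<i$ with $y_u=0$ we have $\xi_u\ge4$, and $\xi_u\ge6$ if $u$ is an ancestor of $i$. We follow two iterations, assuming for the moment that $x_{00}>2$ before each.

The set $\Psi$ consists of the cells $(u,v)\ne(0,0)$ with $y_u=y_v=0$, so $(j,i)$ enters. The falling cell $(\pi(i),i)$ on its cycle has shipment $2$, and the other falling cells on it have at least $4$. Hence $\bar x=2$ and $(\pi(i),i)$ leaves. The column $c_i$ and the rows $r_u$ with $u>i$ pass to $P$.

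Now $Q$ has the columns $c_v$ with $y_v=0$ and $v\le j$, and the rows of $P$ with index greater than $j$ are $r_i,\dots,r_{n-1}$. So $(i,j)$ enters. The falling cell $(i,\pi(i))$ on its cycle still has shipment $2$. If a falling cell lies on both cycles, the index of its lower end is an ancestor of $i$, so its shipment is still at least $6-2=4$. The remaining falling cells of the second cycle also have at least $4$. Hence $\bar x=2$ and $(i,\pi(i))$ leaves.

The two iterations have changed the parent of $i$ to $j$. The result is $B(y')$, where $y'$ is the binary successor of $y$.

Passing from $010\dots0$ to $011\dots1$ in this way would take $L=2(2^{n-2}-1)$ iterations. Before iteration $s\le L$ we have $x_{00}=2^n-3-2s$. This exceeds $2$ for $s<L$ and equals $1$ for $s=L$. So the first $L-1$ iterations are as described. In iteration $L$ the cell $(n-1,0)$ enters, $(0,0)$ leaves, and $t_X$ decreases for the first time. The new critical cell is $(n-1,0)$. Its set $\Psi$ consists of the excluded cell $(0,0)$, and the method stops. $\blacksquare$

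For $n=4$ the margins are $13,8,4,2$. With rows and columns in the order $0,1,2,3$,

$$T=\begin{pmatrix}40&34&36&38\\35&41&28&30\\37&29&42&22\\39&31&23&43\end{pmatrix},\quad
X(B_1)=\begin{pmatrix}11&2&0&0\\2&0&4&2\\0&4&0&0\\0&2&0&0\end{pmatrix},\quad
X(B_7)=\begin{pmatrix}0&8&3&2\\8&0&0&0\\4&0&0&0\\1&0&1&0\end{pmatrix}.$$

| iteration | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| enters | (2,3) | (3,2) | (0,2) | (2,0) | (0,3) | (3,0) |
| leaves | (1,3) | (3,1) | (1,2) | (2,1) | (2,3) | (0,0) |
| $x_{00}$ afterwards | 9 | 7 | 5 | 3 | 1 | 0 |

The second family has few rows. Here the initial basis is prescribed; we do not claim that the minimum row method produces it.

THEOREM 6. *If $n\ge5(d+1)$, there are an $m\times n$ TTP and an initial feasible basis from which the method makes at least*

$$\Big(\frac{n}{d+1}-3\Big)^{d+1}$$

*iterations before reaching an optimal solution.*

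Proof. Let $K$ be the largest even integer with $(d+1)(K+1)\le n$. Then $K\ge4$ and $K>n/(d+1)-3$. We construct a run with at least $K^{d+1}$ iterations.

A *block* consists of rows, columns and a linearly ordered set of *permitted* cells. Two rows are its *terminals*, and all other lines have positive integer margins. A *position* is a spanning forest of permitted cells with two trees, one for each terminal, in which the shipments determined by these margins are positive. These shipments are integers. The *output* of a terminal is the sum of its shipments.

Let one terminal be declared *active*. A permitted cell is *available* if its row is in the tree of the active terminal and its column is in the other tree. A *move* inserts the first available cell with shipment $1$, and changes the shipments by $-1,+1,-1,\dots$ along the paths from its two ends to the terminals. The output of the active terminal rises by $1$, and that of the other falls by $1$. The move is *regular* if exactly one shipment becomes zero. Deleting that cell gives a new position.

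*Claim.* For each $i\ge1$ there is a block with $2i$ rows, $i(K+1)-3$ columns, terminals $\rho_0,\rho_1$ and positions $E_0,E_1$ with the following property. When $\rho_g$ is active, exactly $K^i-2$ moves, all regular, lead from $E_g$ to $E_{g+1}$, where no cell is available. Subscripts of $\rho$ and $E$ are read modulo $2$.

For $i=1$ take $K-2$ columns of margin $1$ and permit all cells, in any order. In $E_g$ all columns are joined to $\rho_{g+1}$. Each move transfers one column to $\rho_g$.

Suppose the block for $i$ is given, and put $D=K^i-2$. Give $\rho_g$ a margin equal to its output in $E_g$ plus $D+1$, which is its output in $E_{g+1}$ plus $1$. Add new terminals $u,v$ and columns $c_0,\dots,c_K$ of margin $D+2$. The permitted cells are, in this order:

- the old permitted cells, in their old order;
- $(\rho_g,c_g)$ for $g=2,3,\dots,K-2,\ 0,\ 1,\ K-1,\ K$;
- $(u,c_g)$ for $g=0,1,\dots,K-1$;
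- $(v,c_g)$ for $g=K,\ K-1,\ 2,3,\dots,K-2,\ 1$.

For $0\le g\le K-1$ define a position $Y_g$ as follows. The old block is in position $E_g$, the row $u$ is joined to $c_0,\dots,c_g$, the row $v$ is joined to $c_{g+1},\dots,c_K$, and the cells $(\rho_g,c_g)$, $(\rho_{g+1},c_{g+1})$ are present. The cells

$$(u,c_g),\quad(\rho_g,c_g),\quad(\rho_{g+1},c_{g+1}),\quad(v,c_{g+1})\tag{2}$$

have shipments $1,\,D+1,\,1,\,D+1$, and the other new cells present have $D+2$. Let $Y'_g$ be obtained by replacing $E_g$ with $E_{g+1}$. In it the cells (2) have shipments $D+1,\,1,\,D+1,\,1$.

Let $u$ be active, and start from $Y_g$. Since old cells come first, the next $D$ moves are those of the old block with $\rho_g$ active, prolonged through the cells (2). They are regular and lead to $Y'_g$, where no old cell is available.

If $g\le K-2$, the first available cell is now $(\rho_g,c_{g+2})$, and a regular move exchanges it for $(\rho_g,c_g)$. After this $u$ is the only row in its tree. The first available cell is then $(u,c_{g+1})$, and a regular move exchanges it for $(v,c_{g+1})$. The resulting position is $Y_{g+1}$.

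In $Y'_{K-1}$ the only new column in the tree of $v$ is $c_K$. Its permitted cells lie in the rows $v$ and $\rho_K$ of that same tree, so no cell is available. The number of moves from $Y_0$ to $Y'_{K-1}$ is

$$KD+2(K-1)=K^{i+1}-2 .$$

For the opposite direction, interchange $u$ with $v$, $c_0$ with $c_K$, and $c_1$ with $c_{K-1}$. Since $K$ is even, this preserves the set of permitted cells and interchanges $Y_0$ with $Y'_{K-1}$. The argument above used only the following facts about the order:

- old cells come first, and the new cells in rows $\rho_0,\rho_1$ precede those in row $u$;
- among the new cells of each row $\rho_0,\rho_1$, those in columns $c_2,\dots,c_{K-2}$ come first, by increasing subscript;
- the cells of row $u$ are ordered by increasing subscript.

The images of these statements under the interchange are also true. So, with $v$ active, the same number of regular moves leads from $Y'_{K-1}$ to $Y_0$, where no cell is available. This proves the claim.

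Now take the block for $i=d$ and put $D=K^d-2$. Add columns $l_0,\dots,l_{K+2}$ of margin $D+2$, and write

$$\alpha_g=(\rho_g,l_g),\qquad \beta_g=(\rho_{g+1},l_g).$$

Assign strictly increasing times to the cells in the following order: the permitted cells of the block in their order, then $\beta_0,\dots,\beta_{K+2}$, then $\alpha_{K+2},\dots,\alpha_0$, then all remaining cells.

Let $H_g$ be the basis consisting of $E_g$, the cells $\beta_0,\dots,\beta_g$ and the cells $\alpha_g,\dots,\alpha_{K+2}$. Choose the margins of the terminals so that in $X(H_0)$ the cells $\alpha_0,\beta_0$ have shipments $D+1$ and $1$. Start from $H_0$.

Suppose that the method has reached $H_g$, where $g\le K+1$, and that $\alpha_g,\beta_g$ have shipments $D+1$ and $1$. The critical cell is $\alpha_g$. The tree $P$ contains $\rho_g$, and $Q$ contains $\rho_{g+1}$. So the next $D$ iterations are the moves of the block with $\rho_g$ active, each closed to a cycle by $\alpha_g$ and $\beta_g$.

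After them $\alpha_g$ has shipment $1$, and $\Psi$ contains no permitted cell of the block. Therefore $\beta_{g+1}$ enters. Its cycle consists of $\beta_{g+1},\alpha_{g+1},\beta_g,\alpha_g$, and $\alpha_g$ leaves. The method is now at $H_{g+1}$, with shipments $D+1$ and $1$ in $\alpha_{g+1},\beta_{g+1}$.

Thus $H_{K+2}$ is reached after $(K+2)(K^d-1)\ge K^{d+1}$ iterations, and its solution is strictly better than all earlier ones.

The problem has $2d\le m$ rows and $(d+1)(K+1)-1\le n$ columns. Missing lines can be added one at a time. Give the new line margin $1$, join it in the initial basis to an old line of the other kind, and raise the margin of that line by $1$. Make the joining cell faster than all others and the other new cells slower than all old ones; only the order of the times matters. The slow cells lie in $\Pi_1$ and the joining cell lies on no cycle, so the run is unchanged. $\blacksquare$

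COROLLARY. *For steps* 1–6 *with conventions* (A)–(C), *the largest number of iterations over all data and initial feasible bases satisfies*

$$2^{n-1}-2\le W(n,n)\le C\,2^n$$

*and, for all $2\le m\le n$,*

$$\Big(\frac{n}{5m}\Big)^{\lfloor m/2\rfloor+1}\le W(m,n)\le\Big(\frac{112\,n}{m}\Big)^{\lfloor m/2\rfloor+1}.$$

Proof. The first line follows from Theorems 4 and 5. Since $m/3\le d\le n/2$, we have

$$\binom{n+d}{d}\le\Big(\frac{3(n+d)}{d}\Big)^d\le\Big(\frac{14n}{m}\Big)^d .$$

Also $2m^3\le2(2d+1)^3\le8^{d+1}$, so Theorem 4 gives the second upper bound.

If $n\ge5(d+1)$, the second lower bound follows from Theorem 6, because $d+1\le m$ and hence $n/(d+1)-3\ge 2n/(5m)$. Otherwise $n<5m$ and the bound is less than $1$, whereas any non-optimal start needs an iteration. $\blacksquare$

These estimates give the exact order of $W(m,n)$ for square problems and for every fixed $m$. When $n/m$ tends to a constant greater than $1$, they do not determine the base of the exponential.

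### References

[1] S. Borgwardt, J. A. De Loera and E. Finhold, *The diameters of network-flow polytopes satisfy the Hirsch conjecture*, arXiv:1603.00325.

[2] Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty*, arXiv:1311.5935.

[3] R. S. Garfinkel and M. R. Rao, *The bottleneck transportation problem*, Naval Res. Logist. Quart. 18 (1971), pp. 465–472.

[4] D. Goldfarb and J. Hao, *A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time*, Math. Programming 47 (1990), pp. 353–365.

[5] P. L. Hammer, *Time-minimizing transportation problems*, Naval Res. Logist. Quart. 16 (1969), pp. 345–357.

[6] P. E. Haxell, *A condition for matchability in hypergraphs*, Graphs Combin. 11 (1995), pp. 245–248.

[7] D. S. Hochbaum and G. J. Woeginger, *A linear-time algorithm for the bottleneck transportation problem with a fixed number of sources*, Oper. Res. Lett. 24 (1999), pp. 25–28.

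[8] J. B. Orlin, *A faster strongly polynomial minimum cost flow algorithm*, Oper. Res. 41 (1993), pp. 338–350.

[9] I. Pak, *Four questions on Birkhoff polytope*, Ann. Comb. 4 (2000), pp. 83–90.

[10] V. Srinivasan and G. L. Thompson, *Algorithms for minimizing total cost, bottleneck time and bottleneck shipment in transportation problems*, Naval Res. Logist. Quart. 23 (1976), pp. 567–595.

[11] W. Szwarc, *The time transportation problem*, Zastosow. Matem. 8 (1966), pp. 231–242.

[12] S. Watanabe, H. Tanaka and Y. Watanabe, *Network simplex algorithm associated with the maximum flow problem*, arXiv:1706.04302.

[13] N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Math. Programming 5 (1973), pp. 255–266.
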